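\documentclass{elsart}
\usepackage{latexsym}
\usepackage{amssymb}

\newcommand{\F}{\mathcal{F}}
\newcommand{\Bk}{\mathcal{B}}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of the Correctness and Complexity of Max-DP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Weighted Max-SAT, with both hard and soft clauses, can be solved by eliminating variables with weighted resolution. Larrosa, Heras and de Givry proved that the resulting algorithm, Max-DP, is correct, and that on $n$ variables and an elimination order of induced width $w^*$ it needs $O(n\,3^{w^*})$ clauses and $O(n\,9^{w^*})$ resolution steps. Their proof builds a {\em saturated} formula and then extends assignments to it.

In this paper we prove the same theorem, for the same algorithm, without saturation. Correctness follows from one loop invariant, which also gives the soundness and refutational completeness of the resolution rule. The complexity follows from the fact that no pair of clauses is resolved twice, which lowers the bound to $n\,7^{w^*}$ steps. As in the original theorem, the optional simplifications and the choice of variables are not charged.
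\end{abstract}

\end{frontmatter}

\section{Introduction}

Weighted Max-SAT asks for an assignment that minimizes the total weight of the falsified clauses. Its resolution rule, {\em Max-RES} \cite{LH05}, consumes weight from its premises and creates {\em compensation clauses} that still mention the resolved variable. It is therefore not obvious that the rule can eliminate a variable in the manner of Davis and Putnam \cite{DP60}, or that the number of steps can be bounded independently of the weights. The main theoretical result of Larrosa, Heras and de Givry \cite[Theorems 20 and 23]{LHG} is that both things are true: their algorithm {\em Max-DP} is correct, and it obeys the induced width bounds known for SAT \cite{RD00}.

The proofs that we know rely on {\em saturation}. Bonet, Levy and Many\`a \cite{BLM06,BLM07}, who first proved the rule complete, saturate the formula with respect to each variable in turn and then extend an assignment backwards. The proof in \cite[Appendix A]{LHG} adapts this plan to Max-DP. It records the discarded clauses, shows that a clause without resolution partners never acquires one, and extends assignments of the output to the recorded clauses. It also needs a separate soundness theorem and a three-case descent lemma. Later work \cite{FMSV,LR} cites these proofs. A short completeness proof is known when a {\em split} rule is added \cite[Theorem 5]{LR}, but that calculus is strictly stronger and the proof does not apply to Max-DP.

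In this paper we fix one assignment of the variables other than the one being eliminated, and follow one number: the cost of its cheaper extension. No instruction changes this number, and at the end it is the cost of the output. A clause can then be forgotten as soon as the algorithm discards it, so the record, the persistence lemma and the backward extension all disappear. Soundness is one of the two cases in the check of the invariant. For the complexity we count pairs of clauses, which replaces the descent lemma and improves the base $9$ to $7$.

The ingredients have clear precedents. The invariant is the function that {\em bucket elimination} computes with tables \cite{BB72,D99}. The view of compensation clauses as disjoint pieces of a premise appears in \cite{FMSV,LR}. The reason why a clause may be discarded is the {\em blocked clause} argument \cite{K99}, known to be valid for Max-SAT \cite{BMM13}. The same reasoning closes the proof in \cite{LHG}, where it is applied to the final saturated formula. The two properties of compensation clauses used in our count are also observed in \cite{LHG}, and the induced width argument is that of \cite{RD00}. Our contribution is to show that, with this invariant, these facts suffice.

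Section 2 defines the problem and the algorithm. Section 3 proves the theorem, assuming no earlier result, and Section 4 concludes. Appendix A shows that the time bound still holds when the search for resolution partners is charged.

\section{Preliminaries on Max-SAT}

A {\em clause} is a set of literals on distinct variables, read as a disjunction. The empty clause is noted $\Box$. Weights are integers in $[0..\top]$, where $\top\geq 1$. We write $a\oplus b=\min\{a+b,\top\}$. For $m\leq u$, we let $u\ominus m$ be $u-m$ if $u<\top$, and $\top$ if $u=\top$. In both cases,
\begin{equation}\label{cancel}
(u\ominus m)\oplus m=u.
\end{equation}
A {\em formula} $\F$ is a set of weighted clauses $(C,u)$. Those of weight $\top$ are {\em hard}. Equal clauses are always merged by adding their weights with $\oplus$, and clauses of weight $0$ are removed. The {\em cost} $\F(I)$ of an assignment $I$ is the $\oplus$-sum of the weights of the clauses that it falsifies. A {\em model} is an assignment of cost below $\top$. Thus, $\opt(\F)=\min_I\F(I)$ is the cost of an optimal model if there is one, and $\top$ otherwise.

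\subsection{Graph concepts}

The {\em interaction graph} of $\F$ joins two variables when they share a clause. Given an ordering $d$ of the variables, the {\em parents} of a vertex are its neighbors that precede it. The {\em induced graph} $G^*_d$ is built by visiting the vertices from last to first and making the parents of each one a clique. The {\em induced width} $w^*_d$ is the largest number of parents of a vertex in $G^*_d$.

\subsection{The resolution rule}

Clauses $x\vee A$ and $\bar{x}\vee B$ {\em clash} if $A\vee B$ is not a tautology and contains no hard clause of the formula. With $m=\min\{u,w\}$, Max-RES is the replacement
\[
\{(x\vee A,u),\ (\bar{x}\vee B,w)\}\ \longrightarrow\
\left\{\begin{array}{l}
(A\vee B,m),\\
(x\vee A,u\ominus m),\ (x\vee A\vee\bar{B},m),\\
(\bar{x}\vee B,w\ominus m),\ (\bar{x}\vee B\vee\bar{A},m)
\end{array}\right\}.
\]
Here, for $B=b_1\vee\ldots\vee b_t$, the expression $(C\vee\bar{B},m)$ stands for the clauses
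\begin{equation}\label{cnf}
(C\vee\bar{b}_j\vee b_{j+1}\vee\ldots\vee b_t,\ m),\qquad 1\leq j\leq t,
\end{equation}
with tautologies omitted.

\subsection{The algorithm}

\begin{figure}[t]
\begin{tabbing}
mm\=mm\=mm\=mm\=\kill
\textbf{function} \texttt{Max-VarElim}($\F,\top,x$)\\
1.\> move the clauses that mention $x$ from $\F$ to a new set $\Bk$\\
2.\> \textbf{while} some clause of $\Bk$ contains the literal $x$ \textbf{do}\\
3.\>\> take a shortest such clause $(x\vee A,u)$ out of $\Bk$\\
4.\>\> \textbf{while} $u>0$ and some $(\bar{x}\vee B,w)\in\Bk$ clashes with $x\vee A$ \textbf{do}\\
5.\>\>\> $m:=\min\{u,w\}$;\ \ $u:=u\ominus m$;\ \ give $\bar{x}\vee B$ the weight $w\ominus m$\\
6.\>\>\> add $(x\vee A\vee\bar{B},m)$, $(\bar{x}\vee B\vee\bar{A},m)$ to $\Bk$, and $(A\vee B,m)$ to $\F$\\
7.\>\> discard $(x\vee A,u)$\\
8.\> \textbf{return} $\F$\\[2mm]
\textbf{function} \texttt{Max-DP}($\F,\top$)\\
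9.\> $\F:=$ \texttt{Simplify}($\F,\top$)\\
10.\> \textbf{if} $\F$ has no variables \textbf{then return} the weight of $\Box$ ($0$ if absent)\\
11.\> select a variable $x$ of $\F$\\
12.\> \textbf{return} \texttt{Max-DP}(\texttt{Max-VarElim}($\F,\top,x$), $\top$)
\end{tabbing}
\caption{The algorithm of \cite{LHG}. All unspecified choices are arbitrary.}
\label{alg}
\end{figure}

Figure \ref{alg} shows Max-DP. The set $\Bk$ is the {\em bucket}, and its clauses are {\em positive} or {\em negative} according to the sign of $x$. We call an iteration of the outer loop the {\em turn} of $A$, and an iteration of the inner loop a {\em step} on $(A,B)$. A step is one application of Max-RES.

Function \texttt{Simplify} applies any finite sequence, possibly empty, of these rules:
\begin{itemize}
\item {\em Absorption}: delete a clause that properly contains a hard clause.
\item {\em Unit clause reduction}: if $(l,\top)\in\F$, delete $\bar{l}$ from a clause.
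\item {\em Hardening}: make a clause $C$ hard if the weights of the clauses contained in $C$, itself included, add up to $\top$.
\item {\em Pure literal}: if $\bar{l}$ does not occur, delete the clauses containing $l$.
\end{itemize}
All four preserve $\opt(\F)$. The first three only affect assignments that cost $\top$ both before and after, and in the fourth it is never worse to make $l$ true.

As in \cite[Appendix A]{LHG}, space is measured in clauses and time in iterations of the loops of \texttt{Max-VarElim}. Lines 9 and 11 are not charged.

\section{Correctness and Complexity of Max-DP}

\subsection{Eliminating one variable}

Our first lemma says that \texttt{Max-VarElim} minimizes over $x$.

\begin{lem}\label{inv}
If \texttt{Max-VarElim} returns $\F'$ on input $(\F,\top,x)$, then every assignment $I$ of the variables other than $x$ satisfies
\[
\F'(I)=\min\{\F(I,x=\mathit{false}),\ \F(I,x=\mathit{true})\}.
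\]
\end{lem}
\begin{pf}
Fix $I$. At any moment after line 1, let $r$ be its cost in the current $\F$. Let $p$ be the $\oplus$-sum of the weights of the positive clauses, the selected one included, in which $I$ satisfies no literal. Define $q$ likewise for the negative clauses. The two extensions of $I$ cost $r\oplus p$ and $r\oplus q$, so
\[
\mu=\min\{r\oplus p,\ r\oplus q\}
\]
is initially the right-hand side of the claim. At the end $p=0$, so $\mu=r=\F'(I)$. We check that $\mu$ never changes.

{\em A step (lines 5--6).} If $I$ satisfies $A$, then $r$ and $p$ are untouched. Otherwise, $I$ falsifies exactly one clause among $A\vee B$ and those of $A\vee\bar{B}$: the one indexed in (\ref{cnf}) by the last true literal of $B$, or $A\vee B$ if there is none. Hence, in $r\oplus p$ the term $u$ becomes $(u\ominus m)\oplus m$, which is $u$ by (\ref{cancel}). Symmetrically, $r\oplus q$ is unchanged.

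{\em A discard (line 7).} Only $p$ can change, and only if $u>0$ and $I$ falsifies $A$. Since $u>0$, nothing clashes with $x\vee A$. If $q>0$, then $I$ falsifies $A\vee B$ for some negative clause $\bar{x}\vee B$. This is not a tautology, so it contains a hard clause and $r=\top$. Thus $q=0$ or $r=\top$, and in both cases $\mu=r$ whatever the value of $p$.
\end{pf}

\begin{exmp}
Let $\F=\{(x,2),(\bar{x}\vee y,1),(\bar{x}\vee z,\top)\}$ with $\top=5$. The first turn resolves $(x,2)$ with both negative clauses. It adds $(y,1),(z,1)$ to the output and $(x\vee\bar{y},1),(x\vee\bar{z},1)$ to the bucket. The turn of $\bar{y}$ adds $(\bar{y}\vee z,1)$ to the output and $(x\vee\bar{y}\vee\bar{z},1),(\bar{x}\vee y\vee z,1)$ to the bucket. The remaining positive clauses clash with nothing and are discarded. For $y=\mathit{false}$ and $z=\mathit{true}$, the triple $(r,p,q)$ starts at $(0,2,1)$, is $(1,1,0)$ after the first turn, and becomes $(1,0,0)$ when $x\vee\bar{z}$ is discarded. Throughout, $\mu=1$.
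\end{exmp}

The second lemma gives termination, with a bound that does not involve the weights.

\begin{lem}\label{count}
If $k$ variables share a clause with $x$, then \texttt{Max-VarElim} stops after at most $3^k$ turns and $7^k$ steps.
\end{lem}
\begin{pf}
By (\ref{cnf}), each clause that a step on $(A,B)$ adds to the bucket contains one premise and negates a literal, other than $x$ or $\bar{x}$, of the other premise. Since $A\vee B$ is not a tautology, the positive ones are longer than $x\vee A$. The negative ones do not clash with $x\vee A$.

Line 3 takes a shortest clause, so every positive clause created from the turn of $A$ onwards is longer than $x\vee A$. Hence $A$ has only one turn. In that turn no clause clashing with $x\vee A$ gains weight, so a step on $(A,B)$ cannot be repeated: if $m<\top$ one premise is left with weight $0$, and if $m=\top$ the clause $A\vee B$ has become hard.

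All the clauses $A$ and $B$ are over the $k$ given variables. Each variable is positive, negative or absent in a clause, and cannot have opposite signs in $A$ and $B$. This leaves $3^k$ clauses $A$ and $(9-2)^k$ pairs $(A,B)$.
\end{pf}

\subsection{Eliminating all the variables}

\begin{thm}\label{correct}
For every instance $(\F,\top)$, Max-DP terminates and returns $\opt(\F)$.
\end{thm}
\begin{pf}
Each elimination terminates by Lemma \ref{count}, removes a variable, and preserves the optimum by Lemma \ref{inv}. \texttt{Simplify} also preserves it. The optimum of a formula without variables is the weight of $\Box$.
\end{pf}

For the complexity, let $d$ be the reverse of the elimination order. Some variables may vanish without being selected, so we allow any ordering in which each selected variable is the last of those that still occur. Let $G^*_d$ be the induced graph of the input formula.

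\begin{lem}\label{width}
Throughout Max-DP, the variables of each clause form a clique of $G^*_d$. When $x$ is selected, the variables sharing a clause with it are parents of $x$ in $G^*_d$.
\end{lem}
\begin{pf}
The first claim holds for the input, and \texttt{Simplify} preserves it. If it holds when $x$ is selected, then so does the second, because $x$ is last. The elimination only creates clauses over $x$ and its parents, and these variables form a clique.
\end{pf}

\begin{thm}\label{complexity}
On an instance with $n$ variables, Max-DP holds at most $2n\,3^{w^*_d}+1$ clauses at any time, and performs at most $n\,3^{w^*_d}$ turns and $n\,7^{w^*_d}$ steps. In particular, in the measures of Section 2.3, it takes space $O(n\,3^{w^*_d})$ and time $O(n\,9^{w^*_d})$.
\end{thm}
\begin{pf}
By Lemma \ref{width}, a non-empty clause consists of one of the $2n$ literals together with a clause over the parents of its variable. This bounds the space. There are at most $n$ eliminations, and Lemma \ref{count} applies to each with $k\leq w^*_d$.
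\end{pf}

This completes the proof of the theorem of \cite{LHG}. The completeness of the calculus \cite{BLM06,BLM07} follows without constructing an assignment.

\begin{cor}
Max-RES preserves the cost of every assignment. Together with the merging of equal clauses, it transforms $\F$ in at most $n\,7^{w^*_d}$ steps into $\{(\Box,\opt(\F))\}\cup\mathcal{D}$, where $\mathcal{D}$ is satisfiable if $\opt(\F)<\top$.
\end{cor}
\begin{pf}
The step case of Lemma \ref{inv} shows that $r\oplus p$ and $r\oplus q$ are both preserved, which is the first claim. Run Max-DP without simplifications, and let $\mathcal{D}$ collect the clauses that are discarded or left in a bucket. By Theorem \ref{correct}, this is a derivation of the stated form. The first claim gives $\opt(\F)=\opt(\F)\oplus\opt(\mathcal{D})$, so $\opt(\mathcal{D})=0$ if $\opt(\F)<\top$.
\end{pf}

\begin{rem}
We used two properties of the clausal form (\ref{cnf}). Each clause extends $C$ by literals on the variables of $B$, at least one of which negates a literal of $B$. An assignment falsifying $C$ falsifies exactly one of the clauses if it satisfies $B$, and none otherwise. The results of this section therefore hold for any order of the literals, and also for the exponential clausal form of \cite[Section 4.1]{LHG}.
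\end{rem}

\section{Conclusions and Future work}

Max-DP can be analyzed one instruction at a time. A resolution step preserves the costs of both extensions of an assignment, a discard preserves the smaller of the two, and no step is repeated. These three facts give correctness and the complexity bounds for hard and soft clauses together. We do not know whether the base $7$ is tight, and it would be interesting to determine the true worst case of the algorithm.

\appendix

\section{Implementing Max-VarElim}

Counting iterations ignores the work of finding clauses in lines 3 and 4. This appendix accounts for it, and is not needed for Section 3. We assume that weight operations take unit time, that the formula keeps a list of occurrences for each variable, and that a clause can be looked up, inserted or deleted in time polynomial in its length.

\begin{prop}
Under these assumptions, with the clausal form (\ref{cnf}) and $k$ as in Lemma \ref{count}, \texttt{Max-VarElim} can be implemented with $O(3^k)$ table entries in time $O(\mathrm{poly}(k)\,7^k)$, which is $O(9^k)$.
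\end{prop}
\begin{pf}
Use three tables indexed by the clauses over the $k$ variables. Two hold the weights of the positive and negative clauses. The third marks the clauses that contain a hard clause of $\F$. The first time a clause $C$ over these variables is found to be hard, by an initial look-up or after line 6, mark all $D\supseteq C$. There are only $5^k$ pairs $C\subseteq D$.

Run through the clauses $A$ by increasing length. For each one of non-zero weight, run once through the clauses $B$ such that $A\vee B$ is not a tautology, and perform a step if both weights are non-zero and $A\vee B$ is unmarked. Then discard $x\vee A$. This is an execution of Figure \ref{alg}. Indeed, by the proof of Lemma \ref{count}, new positive clauses come later in the order, and a clause $B$ that has been skipped or resolved fails the test of line 4 for the rest of the turn. At most $7^k$ pairs are visited, each at a cost polynomial in $k$.
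\end{pf}

\end{document}
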